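\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\avg}{\mathbb{E}}
\DeclareMathOperator{\area}{area}

\title{Discrete Integration over the Hypergrid without Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maity, Mazumdar and Pal (2018), building on Ermon et al.\ (2013), showed that a sum of nonnegative weights over $\ff_q^n$ can be approximated within a factor $(q/r)^2$, for any positive integer $r<q/2$, by $O(n\log(n/\delta))$ maximizations under random hash constraints. Their proof sorts the weights, traps each estimate between two quantiles, takes a union bound, and compares the resulting sums of quantiles.

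In this paper we give a simpler proof for the same algorithm. The output is the area of a random planar region. We bound the probability that one fixed point lies on the wrong side of its boundary, and apply Markov's inequality to the area of such points. As there is no union bound over the estimates, the factor $\log n$ in the number of maximizations turns out to be unnecessary. With two constants changed, the proof also improves the approximation factor to $2q/r$.
\end{abstract}

\section{Introduction}
Many inference tasks come down to \emph{discrete integration}: given a very large finite set $\Omega$ and a weight function $w:\Omega\to[0,\infty)$, estimate
\[
S\equiv\sum_{\sigma\in\Omega}w(\sigma).
\]
For the partition function of a $q$-state Potts model on $n$ vertices, for example, $\Omega$ is the hypergrid $\{0,\dots,q-1\}^n$. We call $\hat S$ a \emph{$\kappa$-approximation} if $S/\kappa\le\hat S\le\kappa S$.

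Random hashing has long been used to reduce approximate counting and related tasks to NP queries \cite{sipser,stockmeyer,vv}. Ermon, Gomes, Sabharwal and Selman \cite{wish} adapted it to weighted sums over $\{0,1\}^n$. Their algorithm \texttt{WISH} asks a MAX-oracle for the largest weight in one bin of a random hash function, and combines the answers into a $16$-approximation. Later work considered sparse constraints \cite{sparse}, error-correcting codes \cite{aj}, a dual algorithm and sharper concentration bounds \cite{dual}, and adaptive queries \cite{ada}. Maity, Mazumdar and Pal \cite{mmp} treated $\Omega=\ff_q^n$ by letting each hash coordinate take any of $r$ values. Their main theorem \cite[Theorem~1]{mmp} says that for $r<q/2$ this multi-bin algorithm, \texttt{MB-WISH}, returns a $(q/r)^2$-approximation with probability at least $1-\delta$. It makes $\Theta(n\log\frac n\delta)$ oracle calls, with a constant depending on $q$ and $r$.

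\medskip
\noindent{\bf Our contributions.}
We give a short, self-contained proof of this guarantee for the whole range of $q$ and $r$ (Theorem~\ref{thm:main}). Like the earlier proofs, it uses two moments of the hash function and the reliability of a majority vote. Everything else in those proofs is replaced by one use of Markov's inequality for each tail. The proof shows that $O(n\log\frac2\delta)$ calls are enough.

One constant in \cite{mmp} needs a correction. When $q/r$ is large, the number of repetitions printed there is too small, and the guarantee can fail. When $q/r\le4$, which includes the principal choice $r=\lfloor\frac{q-1}2\rfloor$, our argument establishes the theorem with exactly the printed parameters.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:back} compares the earlier analysis with ours. Section~\ref{sec:main} contains the algorithm and the complete proof. Section~\ref{sec:better} derives the better approximation factor. The two claims about the printed parameters are verified in Appendix~\ref{sec:const}.

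\section{Background and our techniques}\label{sec:back}
Put $t=q/r$. The algorithm computes one number $M_i$ for each hash length $i=0,\dots,n'$, and returns
\begin{equation}\label{eq:out}
\hat S=M_0+\sum_{i=1}^{n'}(t^i-t^{i-1})M_i .
\end{equation}
The analysis in \cite{mmp}, which follows \cite{wish}, regards $M_i$ as an estimate of the quantile $\beta_i$, the $\lfloor t^i\rfloor$-th largest weight. It shows that $\beta_{i+1}\le M_i\le\beta_{i-1}$ holds for all $i$ at once, by a union bound. Substituting into \eqref{eq:out} gives two sums of quantiles. One must then prove that $S$ lies between these sums too, and that their ratio is at most $t^2$.

We do not ask any individual $M_i$ to be accurate. For $u\ge0$ let $T(u)=|\{\sigma:w(\sigma)>u\}|$. Each $\sigma$ is counted for $u\in[0,w(\sigma))$, so $\int_0^\infty T(u)\,du=S$. For $c>0$, define two regions in the $(x,u)$-plane:
\begin{align*}
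D_c&=\{(x,u): u\ge0,\ 0<x\le c\,T(u)\},\\
R&=\big((0,1]\times[0,M_0)\big)\ \cup\ \bigcup_{i=1}^{n'}\big((t^{i-1},t^i]\times[0,M_i)\big).
\end{align*}
The first is fixed, the second is random, and
\begin{equation}\label{eq:area}
\area(D_c)=cS,\qquad \area(R)=\hat S .
\end{equation}
Whether a given point belongs to $R$ is decided by a majority vote among oracle calls. For small $a$, each point of $D_a$ is very likely to be voted in. For large $c$, each point outside $D_c$ is very likely to be voted out. By linearity of expectation, the misplaced points have small expected area (Figure~\ref{fig:area}), and this is all we need.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=0.9,yscale=0.8]
\filldraw[fill=gray!20,draw=gray] (0,0)--(0,4)--(.4,4)--(.4,3.3)--(.9,3.3)--(.9,1.1)--(2,1.1)--(2,2)--(4.4,2)--(4.4,.3)--(9.7,.3)--(9.7,0)--cycle;
\fill[red!60] (.9,2)--(1.8,1.1)--(.9,1.1)--cycle;
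\fill[red!60] (2.7,2)--(4.4,2)--(4.4,1.433)--cycle;
\draw[thick,blue] (0,4)--(.15,4)--(.9,2)--(1.8,1.1)--(4,0);
\draw[thick,blue,dashed] (0,4)--(.45,4)--(2.7,2)--(5.4,1.1)--(12,0);
\draw[->] (0,0)--(12.5,0) node[right]{$x$};
\draw[->] (0,0)--(0,4.5) node[above]{$u$};
\node[left] at (0,4) {$M_0$};
\end{tikzpicture}
\caption{A schematic view of $R$ (columns) and the boundaries of $D_a$ (solid) and $D_c$ (dashed). We bound the expected areas of the red sets $D_a\setminus R$ and $R\setminus D_c$.}\label{fig:area}
\end{figure}

Viewing $S$ as the area under $T$ is not new. This picture motivates the algorithms in \cite{wish,mmp} and underlies \cite{dual}. Moreover, \cite[Theorem~2]{wish} estimates $T(u)$ by comparing the $M_i$ with $u$. What we add is the averaging of the error over the points of the picture.

\section{The \texttt{MB-WISH} algorithm and analysis}\label{sec:main}
Let $\Omega=\ff_q^n$ and fix a set $L\subset\ff_q$ of size $r$. In \cite{mmp}, $L$ consists of the first $r$ field elements in a fixed order. Algorithm~\ref{alg} is \texttt{MB-WISH}, with the number of repetitions $\ell$ shown as a parameter. A maximum over the empty set is $0$. For even $\ell$, the median may be any number between the two middle values.

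\begin{algorithm}[ht]
\caption{\texttt{MB-WISH} \cite{mmp}}\label{alg}
\begin{algorithmic}
\REQUIRE $r$, $\ell$, $t=q/r$, $n'=\lceil n\log_t q\rceil$
\STATE $M_0=\max_{\sigma\in\ff_q^n}w(\sigma)$
\FOR{$i=1,\dots,n'$}
\FOR{$k=1,\dots,\ell$}
\STATE Draw fresh, independent, uniform $A\in\ff_q^{i\times n}$ and $b\in\ff_q^i$
\STATE $w_i^{(k)}=\max\{w(\sigma):A\sigma+b\in L^i\}$
\ENDFOR
\STATE $M_i={\rm Median}(w_i^{(1)},\dots,w_i^{(\ell)})$
\ENDFOR
\STATE Return $\hat S$ as in \eqref{eq:out}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $q>2$ be a prime power, $1\le r\le\lfloor\frac{q-1}2\rfloor$, $t=q/r$ and $0<\delta<1$. Put
\[
\eta=\frac12\Big(1-\frac2t\Big)^2,\qquad \ell_0=\Big\lceil\frac1\eta\ln\frac{t+1}\delta\Big\rceil .
\]
For every $\ell\ge\ell_0$, Algorithm~\ref{alg} uses $n'\ell+1$ oracle calls, and $\hat S$ is a $t^2$-approximation of $S$ with probability at least $1-\delta$.
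\end{theorem}

For fixed $q$ and $r$, taking $\ell\ge\ell_0$ of order $\log\frac n\delta$ gives the guarantee of \cite{mmp} with $\Theta(n\log\frac n\delta)$ calls. Taking $\ell=\ell_0$ gives it with $O(n\log\frac2\delta)$ calls.

We need two standard facts, which we prove for completeness. The first describes a single oracle call.

\begin{lemma}\label{lem:hash}
Let $i\ge1$, $u\ge0$ and $\mu=T(u)/t^i$. Then $\frac{\mu}{1+\mu}\le\Pr(w_i^{(k)}>u)\le\mu$.
\end{lemma}
\begin{proof}
For $\sigma\ne\sigma'$ the vector $A(\sigma'-\sigma)$ is uniform, and given $A$, so is $A\sigma+b$. Hence $A\sigma+b$ and $A\sigma'+b$ are uniform and independent. Let $X$ count the $\sigma$ with $w(\sigma)>u$ and $A\sigma+b\in L^i$. Then $\avg X=\mu$ and $\avg X^2\le\mu+\mu^2$, and the event in question is $\{X\ge1\}$. The upper bound is Markov's inequality. The lower bound follows from the Cauchy--Schwarz inequality $(\avg X)^2\le\Pr(X\ge1)\,\avg X^2$.
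\end{proof}

The second is the usual bound for a majority vote.

\begin{lemma}\label{lem:vote}
If $\ell$ independent events have a common probability $p'\le p\le\frac12$, then at least half of them occur with probability at most $(4p(1-p))^{\ell/2}$.
\end{lemma}
\begin{proof}
There are at most $2^\ell$ such outcomes. Each has probability at most $(p'(1-p'))^{\ell/2}\le(p(1-p))^{\ell/2}$.
\end{proof}

This applies to medians: if $M_i>u$ then at least half of the $w_i^{(k)}$ exceed $u$, and if $M_i\le u$ then at least half of them do not.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of calls is clear. We may assume $S>0$, since otherwise $\hat S=0$. Note that $t>2$. Let
\[
\epsilon=\Big(\frac{4(t-1)}{t^2}\Big)^{\ell/2}=(1-2\eta)^{\ell/2}\le e^{-\eta\ell}
\]
be the bound of Lemma~\ref{lem:vote} for $p=1/t$. We show that, whenever $\eta\ell\ge1$,
\begin{equation}\label{eq:tails}
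\Pr(\hat S<S/t^2)\le t\epsilon\qquad\text{and}\qquad\Pr(\hat S>t^2S)\le\epsilon/2 .
\end{equation}
This proves the theorem, because $\ell\ge\ell_0$ gives both $\eta\ell\ge1$ and $(t+1)\epsilon\le\delta$.

\medskip\noindent\emph{Lower tail.}
Let $a=\frac1{t(t-1)}$ and fix $(x,u)\in D_a$. Then $u<M_0$ and $x\le q^n\le t^{n'}$. If $x\le1$, the point is always in $R$. Otherwise $t^{i-1}<x\le t^i$ for some $1\le i\le n'$, and
\[
\mu=\frac{T(u)}{t^i}>\frac{T(u)}{tx}\ge t-1 .
\]
Lemma~\ref{lem:hash} gives $\Pr(w_i^{(k)}\le u)\le1/t$, so by Lemma~\ref{lem:vote} the point is outside $R$ with probability at most $\epsilon$. Integrating over $D_a$,
\[
\avg\area(D_a\setminus R)\le\epsilon\,aS .
\]
If $\hat S<S/t^2=(1-\frac1t)aS$, then $\area(D_a\setminus R)>aS/t$ by \eqref{eq:area}. By Markov's inequality this has probability at most $t\epsilon$.

\medskip\noindent\emph{Upper tail.}
Let $c=\frac{t^2}{t-1}>4$, so that $(4/c)^{\ell/2}=\epsilon$. Only points $(x,u)$ with $0\le u<M_0$ and $cT(u)<x\le t^{n'}$ can belong to $R\setminus D_c$. Fix such a point. Since $T(u)\ge1$, we have $t^{i-1}<x\le t^i$ for some $1\le i\le n'$, and $\mu\le T(u)/x<\frac12$. By the two lemmas, the point is in $R$ with probability at most $(4T(u)/x)^{\ell/2}$. As $\ell\ge1/\eta>2$,
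\[
\avg\area(R\setminus D_c)\le\int_0^{M_0}\!\!\int_{cT(u)}^\infty\Big(\frac{4T(u)}x\Big)^{\ell/2}dx\,du
=\int_0^{M_0}\frac{\epsilon\,cT(u)}{\ell/2-1}\,du=\frac{2\epsilon}{\ell-2}\,cS .
\]
If $\hat S>t^2S=(t-1)cS$, then $\area(R\setminus D_c)>(t-2)cS$ by \eqref{eq:area}. By Markov's inequality this has probability at most $\frac{2\epsilon}{(t-2)(\ell-2)}$. Finally, $\ell\ge1/\eta\ge\frac{2t}{t-2}$ gives $(t-2)(\ell-2)\ge4$.
\end{proof}

\section{\texttt{MB-WISH} with a better approximation factor}\label{sec:better}
We chose $a$ and $c$ to reach the factor $t^2$ with the same $\epsilon$ in both tails. Another choice gives a factor linear in $t$, allows every $r<q$, and makes $\ell$ depend on $\delta$ alone.

\begin{theorem}\label{thm:better}
Let $q\ge2$ be a prime power, $1\le r<q$, $t=q/r$ and $0<\delta<1$. If $\ell\ge50\ln\frac{11}\delta$, then $S/(2t)\le\hat S\le4S$ with probability at least $1-\delta$.
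\end{theorem}
\begin{proof}
Repeat the proof above with $a=\frac2{3t}$ and $c=3$. A point of $D_a$ with $x>1$ now has $\mu>\frac32$, so Lemma~\ref{lem:vote} applies with $p=\frac25$. Thus $\avg\area(D_a\setminus R)\le(\frac{24}{25})^{\ell/2}aS$. Since $S/(2t)=\frac34aS$, Markov's inequality gives $\Pr(\hat S<S/(2t))\le4(\frac{24}{25})^{\ell/2}$.

A point with $0\le u<M_0$ and $p=T(u)/x<\frac13$ is in $R$ with probability at most $(4p(1-p))^{\ell/2}\le(4p)^2(\frac89)^{\ell/2-2}$. Integrating,
\[
\avg\area(R\setminus D_3)\le\tfrac{16}3\big(\tfrac89\big)^{\ell/2-2}S=\tfrac{27}4\big(\tfrac89\big)^{\ell/2}S ,
\]
so $\Pr(\hat S>4S)\le7(\frac89)^{\ell/2}$. The two failure probabilities add up to at most $11e^{-\ell/50}\le\delta$.
\end{proof}

For $t\ge2$ this is a $2t$-approximation. With $r=\lceil q/2\rceil$ it is a $4$-approximation over every finite field, using $O(n\log q\,\log\frac2\delta)$ calls with an absolute implied constant. The case $q=2$, $r=1$ is the original \texttt{WISH} estimator of \cite{wish}.

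\section{Conclusion}
The accuracy of \texttt{MB-WISH} does not depend on estimating all quantiles of the weights correctly at the same time. It is enough that the expected misplaced area is small, and this can be checked one point at a time. The hash family enters only through Lemma~\ref{lem:hash}, so the proof applies to any other random constraints that satisfy its two inequalities. We have not optimized the constants in Theorem~\ref{thm:better}.

\appendix
\section{The printed number of repetitions}\label{sec:const}
This appendix is not needed for Theorems~\ref{thm:main} and~\ref{thm:better}. The pseudocode in \cite{mmp} sets $\ell$ equal to
\[
\ell_1=\Big\lceil\frac1\gamma\ln\frac{2n}\delta\Big\rceil,\qquad
\gamma=\frac t3\Big(\frac12-\frac1t\Big)^2=\frac{(t-2)^2}{12t}=\frac t6\,\eta .
\]
The value of $\gamma$ comes from the Chernoff bound $\Pr(X\ge(1+\theta)\avg X)\le e^{-\theta^2\avg X/3}$ with $\theta=t/2-1$. That bound holds for $0\le\theta\le1$, that is, for $t\le4$, but fails for large $\theta$.

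\begin{proposition}
If $2<t\le4$, the conclusion of Theorem~\ref{thm:main} holds with $\ell=\ell_1$, for all $n\ge1$ and $0<\delta<1$. Without an upper bound on $t$, it can fail for $\ell=\ell_1$.
\end{proposition}
\begin{proof}
For $t\le4$ we have $\eta\ell_1\ge\frac32\ln\frac{2n}\delta$. If $n\ge2$, this is at least $\ln\frac8\delta$, so $\ell_1\ge\ell_0$.

If $n=1$, we still have $\eta\ell_1\ge\frac32\ln2>1$, so \eqref{eq:tails} holds, with $\epsilon\le(\delta/2)^{3/2}$. Also $\gamma\le\frac1{12}$, so $\ell_1\ge9$. For $\ell\ge9$, at most $\frac58$ of the $2^\ell$ outcomes are counted in Lemma~\ref{lem:vote}. Indeed, the fraction is $\frac12$ for odd $\ell$, and for even $\ell$ it decreases from $\frac{638}{1024}$ at $\ell=10$. Both bounds in \eqref{eq:tails} therefore gain a factor $\frac58$, and the failure probability is at most $\frac58\cdot\frac92\,(\delta/2)^{3/2}<\delta$.

For the second claim take $q=257$, $r=1$, $n=n'=3$ and $\delta=10^{-8}$. Then $\gamma>21>\ln\frac6\delta$, so $\ell_1=1$. Let $w$ be the indicator function of one point, so that $S=1$. With probability $257^{-3}>\delta$ we have $M_3=1$, and then $\hat S\ge t^3-t^2>t^2S$.
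\end{proof}

For every admissible $q$ and $r$, the choice $\ell=\max\{\ell_0,\ell_1\}$ is covered by Theorem~\ref{thm:main} and keeps the number of calls at $\Theta(n\log\frac n\delta)$.

\end{document}
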